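**Letter**

Claude

*Autonomous unpublished manuscript*

# Exponential Convergence of a Primal-Dual Dynamical System for Linearly Constrained Smooth Convex Optimization Without Strong Convexity or Slater's Condition

Dear editor,

Exponential rates for a constrained optimization problem (COP) usually rest on curvature of the cost and regularity of the constraints. Guo, Shi and Cao [1, Theorem 1] obtained such a rate for a primal-dual dynamical system (PDDS) in which the primal variable minimizes the Lagrangian and the multiplier follows a projected gradient flow. They require a strongly convex cost with Lipschitz gradient, independent equality constraints, a Slater point and a small gain. Their exponent involves an unspecified error bound constant.

For smooth strongly convex costs, dual error bounds give linear convergence of dual ascent in [2], [3], and the local bound of [2] already avoids Slater's condition. Gradient descent-ascent flows are treated under rank conditions in [4], [5]. Strong convexity is replaced by metric subregularity of the KKT mapping in [6], and by a composite structure of the cost in [7]. A slow phase followed by a geometric one is quantified in [8] under metric subregularity and in [9] under local contractivity. For proximal gradient flows, [10] derives exponential decay of the objective from an assumed Polyak–Łojasiewicz (PL) inequality. For the discrete-time augmented Lagrangian method, dual quadratic growth is known to give fast decay of the residuals [11]. That method also handles inconsistent constraints [12]–[14], with a global linear rate for quadratic programs [12].

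This letter keeps the PDDS of [1] and assumes only that the cost is convex with Lipschitz gradient. The gain is any positive number, and the constraints may be dependent or even inconsistent, in which case errors refer to the least-violation problem. Along every solution, the dual gap decays exponentially, and so do the constraint violation and the cost error outside a null set of times. The exponent and the initial delay are explicit. For every consistent constraint system in which some inequality can hold strictly, the exponent of the dual gap and the leading term of the delay are best possible.

**Problem statement:**

The COP under study is

$$\min_{x\in\mathbb R^n} f(x),\qquad \text{s.t. } A_1x=b_1,\ A_2x\le b_2 \tag{1}$$

with $A_i\in\mathbb R^{m_i\times n}$. Put $H=[A_1^T,A_2^T]^T$, $h=[b_1^T,b_2^T]^T$, $m=m_1+m_2$, $E=\{1,\dots,m_1\}$ and $\mathbb D=\mathbb R^{m_1}\times\mathbb R_+^{m_2}$. We exclude the trivial case $H=0$ and write $\mathcal P$ for Euclidean projection.

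*Assumption 1:* $f:\mathbb R^n\to\mathbb R$ is convex, and $\nabla f$ is Lipschitz with constant $l_f>0$.

For $E\subseteq J\subseteq\{1,\dots,m\}$, let $K_J=\{u\in\mathbb R^m: u_i\ge0\text{ for } i\notin J\}$. Then $\|\mathcal P_{K_J}(Hx-c)\|$ is the violation of the system with right-hand side $c$, equalities on $J$ and inequalities elsewhere. Its infimum over $x$ is the distance from $c$ to a polyhedral cone. It is therefore attained at some $x_J$, and the residual $r_J(c)=\mathcal P_{K_J}(Hx_J-c)$ is unique. Stationarity gives

$$r_J(c)\in K_J,\qquad H^Tr_J(c)=0,\qquad c^Tr_J(c)=-\|r_J(c)\|^2. \tag{2}$$

Set $r=r_E(h)$ and $\bar h=h+r$, so that $r\in\mathbb D$, $H^Tr=0$ and $\bar h^Tr=0$. The points of least violation form the nonempty polyhedron $\mathcal S=\{x:\mathcal P_{\mathbb D}(Hx-\bar h)=0\}$. Define

$$f_{opt}=\inf_{\mathcal S}f,\qquad L(x,\lambda)=f(x)+\lambda^T(Hx-\bar h),\qquad d(\lambda)=\inf_xL(x,\lambda),$$

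and let $X^*=\arg\min_{\mathcal S}f$ and $\Lambda^*=\arg\max_{\mathbb D}d$. If (1) is feasible, then $r=0$ and these are the usual objects.

**Main results:** General linear constraints come first, followed by the special case $m_2=0$.

**COPs with equality and inequality constraints:**

For a gain $\upsilon>0$, the PDDS is

$$\begin{cases}x(t)\in\arg\min_{s}\{f(s)+\lambda(t)^THs\}\\ \dot\lambda(t)=-\lambda(t)+\mathcal P_{\mathbb D}\big(\lambda(t)+\upsilon(Hx(t)-h)\big),\quad\lambda(0)\in\mathbb D.\end{cases} \tag{3}$$

It does not use $r$, and for strongly convex $f$ it is exactly system (3) of [1]. A *solution* is a pair on $[0,\infty)$ with $x$ measurable and locally bounded and $\lambda$ locally absolutely continuous. The first line must hold for every $t$, and the second for almost every (a.e.) $t$. Uniqueness is not needed.

If a solution exists, then $f_{opt}\ge d(\lambda(0))>-\infty$. A real-valued convex cost with consistent affine constraints and finite optimal value has a dual solution and no duality gap [15, Theorem 28.2]. Hence $\Lambda^*\neq\emptyset$ and $d=f_{opt}$ on $\Lambda^*$.

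Two constants of the constraint system govern the rate. An *active set* is a set $I=\{i:(Hx-\bar h)_i=0\}$ with $x\in\mathcal S$.

First, let $\sigma$ be the least $\theta>0$ for which there are an active set $I$, a set $E\subseteq J\subseteq I$ and a unit vector $u$ supported on $J$ with

$$(HH^Tu)_i=\theta^2u_i\ \ (i\in J),\qquad (HH^Tu)_i\ge0\ \ (i\in I\setminus J). \tag{4}$$

Such $\theta$ exist: take $J=I$ for an active set containing a nonzero row. Each is a positive singular value of the row submatrix $H_J$. So there are finitely many, and $\sigma$ has a positive lower bound independent of $h$.

Second, let $\delta$ be the least positive value of $\delta_J=\|r_J(\bar h)\|$ over $J\supseteq E$. Note that $\delta_J=0$ exactly when $J$ lies in an active set. If all $\delta_J$ vanish, which means that $Hx=\bar h$ is solvable, set $\delta=\infty$.

*Theorem 1:* Let Assumption 1 hold, let $\upsilon>0$, and let $(x,\lambda)$ be any solution of (3). Put $\Delta_0=f_{opt}-d(\lambda(0))$ and

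$$\beta=\min\Big\{1,\frac{2\upsilon\sigma^2}{l_f}\Big\},\qquad T_0=\frac{\Delta_0}{\upsilon\delta^2},\qquad \alpha=\Delta_0\,e^{\beta T_0+2\sqrt{\beta T_0}}.$$

Then there are $\gamma>0$ and $\lambda_\infty\in\mathbb R^m$, depending on the solution, such that

$$f_{opt}-d(\lambda(t))\le\alpha e^{-\beta t},\qquad t\ge0 \tag{5}$$

$$\|\mathcal P_{\mathbb D}(Hx(t)-\bar h)\|\le\sqrt{2e\beta\alpha/\upsilon}\;e^{-\beta t/2},\qquad\text{a.e. }t\ge1/\beta \tag{6}$$

$$\|\lambda(t)-\upsilon tr-\lambda_\infty\|\le\gamma e^{-\beta t/2},\qquad t\ge0 \tag{7}$$

$$|f(x(t))-f_{opt}|\le\gamma e^{-\beta t/2},\qquad\text{a.e. }t\ge0. \tag{8}$$

If (1) is feasible, then $\lambda_\infty\in\Lambda^*$. If $f$ is strictly convex, "a.e." can be omitted. If $f$ is $\mu_f$-strongly convex, then $X^*=\{x^*\}$ and $\|x(t)-x^*\|\le\sqrt{2\alpha/\mu_f}\,e^{-\beta t/2}$ for all $t\ge0$.

*Proof:* Given in Appendix A. ■

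Since $x$ is bounded on $[0,1/\beta]$, Theorem 1 contains [1, Theorem 1] after enlarging $\alpha$. Its exponent depends neither on $\lambda(0)$ nor on a strong convexity modulus. It relies on the exact minimization in (3), and makes no claim about explicit discretizations or the descent-ascent flows of [4]–[7].

In [1], strong convexity makes $d$ smooth, which converts a small dual gap into a small primal residual. Here $d$ may be nonsmooth and may equal $-\infty$. We show instead that Fukushima's regularized gap function [16] is essentially nonincreasing along (3), even if $x(t)$ jumps. Its descent property for smooth monotone maps is due to [16]. The other ingredient is a global PL-type inequality with explicit constants, (14) below.

Solutions exist well beyond the strongly convex case.

*Proposition 1:* Let $f:\mathbb R^n\to\mathbb R$ be convex and $X^*$ nonempty and bounded. Then (3) has a solution from every $\lambda(0)\in\mathbb D$ for which $L(\cdot,\lambda(0))$ has a minimizer.

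*Proof:* Given in Appendix B. ■

Estimate (5) describes decay at rate $\beta$ after a delay $T_0+2\sqrt{T_0/\beta}$. The next theorem gives matching lower bounds.

*Theorem 2:* Fix consistent constraints $(H,h)$ and $\upsilon,l_f>0$. Write $\Delta(t)=f_{opt}-d(\lambda(t))$. Each of the following holds for some cost $f(x)=(l_f/2)\|x-x_c\|^2$ and some $\lambda(0)\in\mathbb D$.

(a) $\Delta(t)=\Delta_0e^{-2\upsilon\sigma^2t/l_f}$ with $\Delta_0>0$.

(b) If some inequality is strict at some point of $\mathcal S$, then $\Delta(t)\ge Ce^{-t}$ with $C>0$.

(c) If $\delta<\infty$, then $\Delta(t)\ge\Delta_0(1-t/T_0)$, and $\Delta_0$ can be taken arbitrarily large.

*Proof:* Given in Appendix C. ■

Thus $\beta$ cannot be increased if $2\upsilon\sigma^2\le l_f$ or if the hypothesis of (b) holds. In particular, it is the optimal exponent under the assumptions of [1] with $m_2\ge1$. By (c), when $\delta<\infty$ the delay cannot be replaced by $cT_0+o(T_0)$ with $c<1$. For consistent constraints, a bound $\Delta(t)\le C\Delta_0e^{-ct}$ with $c>0$, uniform over these costs and all initial points, therefore holds if and only if $Hx=h$ is solvable.

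When $X^*$ is nonempty and bounded, smoothness is needed only near it. The next result then covers every convex $C^2$ cost.

*Corollary 1:* Let $f:\mathbb R^n\to\mathbb R$ be convex and $X^*$ nonempty and bounded. Suppose $f$ has an $l_f$-Lipschitz gradient on a neighborhood of $X^*$. Then every solution of (3) satisfies (5)–(8) with the same $\beta$ and some $\alpha,\gamma$. Outside a null set of times, $\mathrm{dist}(x(t),X^*)\to0$. If also $\mathrm{dist}(x,X^*)^p\le C(f(x)-f_{opt})$ for some $p\ge1$ and all $x\in\mathcal S$ near $X^*$, this distance is $O(e^{-\beta t/(2p)})$.

*Proof:* Given in Appendix D. ■

**COPs with equality constraints:**

When $m_2=0$, the multiplier equation becomes $\dot\lambda=\upsilon(A_1x-b_1)$. Here $\delta=\infty$, and $\sigma$ is the least positive singular value of $A_1$.

*Corollary 2:* Under Assumption 1 with $m_2=0$, Theorem 1 holds with $\beta=2\upsilon\sigma^2/l_f$ and $\alpha=\Delta_0$.

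*Proof:* Given in Appendix D. ■

This removes strong convexity from the dual, feasibility and cost estimates of [1, Theorem 2]. For consistent constraints, the exponent is optimal by Theorem 2(a). In this special case (3) is a subgradient flow, so the dual and feasibility estimates also follow from classical theory [17]. That reduction is unavailable once inequalities are present.

**Illustrative examples:**

The first example shows the delay. Take $f(x)=x^2/2$ on $-1\le x\le1$ and $\lambda(0)=(R,R)$ with $R>\upsilon$. Then $\delta^2=2$ and $T_0=R/\upsilon$, and $\lambda(t)=(R-\upsilon t)(1,1)$ up to time $T_0-1$. At $\lambda(0)$ the projected gradient residual is $\sqrt2\upsilon$, while the distance to $\Lambda^*=\{0\}$ is $\sqrt2R$. Hence the constant in the error bound (18) of [1] cannot be independent of $\lambda$, as stated there. It does depend on $\lambda$ in [3, Theorem 3.2], so the argument of [1] yields an exponent that depends on $\lambda(0)$.

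Second, take $f(x)=(x_1^4+x_2^4)/4$ with the inconsistent constraints $x_1\le0$, $-x_1\le-2$, $x_2\le0$. Then $r=(1,1,0)$ and $X^*=\{(1,0)\}$. At $(1,-\varepsilon)$, with an optimal multiplier, the least-violation problem has KKT residual $\varepsilon^3$, so metric subregularity fails. Corollary 1 still applies, with $p=4$.

Third, smoothness cannot simply be dropped, even for strongly convex costs. Take $f(x)=x^2/2+(2/3)|x|^{3/2}$, the constraint $x=0$, and $x(0)>0$. Then $(1+1/(2\sqrt x))\dot x=-\upsilon x$, which gives $x(t)\ge(x(0)^{-1/2}+\upsilon t)^{-2}$.

**Conclusions:** For convex costs with Lipschitz gradient, the exponential estimates (5)–(8) require no strong convexity, constraint qualification, feasibility or bound on the gain. For consistent constraints with an inequality that can hold strictly, $\sigma$ and $\delta$ determine the exact worst-case exponent and leading delay of the dual gap.

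**Appendix A:**

For $y\in H^T\mathbb D$, let

$$M(y)=\arg\min\{\bar h^T\nu:\nu\in\mathbb D,\ H^T\nu=y\}.$$

This linear program is dual to $\max_{x\in\mathcal S}y^Tx$, so $M(y)\ne\emptyset$. For an active set $I$, let $\mathbb D_I=\{\nu\in\mathbb D:\operatorname{supp}\nu\subseteq I\}$. By complementary slackness, the polyhedral cones $H^T\mathbb D_I$ cover $H^T\mathbb D$, and

$$M(y)=\{\nu\in\mathbb D_I:H^T\nu=y\}\qquad\text{for }y\in H^T\mathbb D_I. \tag{9}$$

Bounds of the following type are classical [18], [19], and part (a) uses the variational argument of [20]. We prove them with the constants needed for Theorem 2.

*Lemma 1:* (a) If $\lambda\in\mathbb D$ and $\nu$ is its projection onto $M(H^T\lambda)$, then $\|\lambda-\nu\|\le\bar h^T(\lambda-\nu)/\delta$.

(b) If $y,y'\in H^T\mathbb D$ and $\nu\in M(y)$, then $\mathrm{dist}(\nu,M(y'))\le\|y-y'\|/\sigma$.

*Proof:* (a) Fix $0<\delta'<\delta$. On $\{v\in\mathbb D:H^Tv=H^T\lambda\}$ the function $\bar h^Tv$ is bounded below, so $\bar h^Tv+\delta'\|v-\lambda\|$ has a minimizer $v$ there. Let $J=E\cup\operatorname{supp}v$. By (2), the point $v+\varepsilon r_J(\bar h)$ is admissible for small $\varepsilon>0$, and it changes the value by at most $\varepsilon\delta_J(\delta'-\delta_J)$. This is negative unless $\delta_J=0$. Hence $J$ lies in an active set, and $v\in M(H^T\lambda)$ by (9). Comparing $v$ with $\lambda$ gives

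$$\delta'\|\lambda-\nu\|\le\delta'\|\lambda-v\|\le\bar h^T(\lambda-v)=\bar h^T(\lambda-\nu).$$

Now let $\delta'\uparrow\delta$.

(b) The segment $[y,y']$ splits into finitely many subsegments, each inside one cone $H^T\mathbb D_I$. By the triangle inequality, we may assume $y,y'\in H^T\mathbb D_I$.

Consider all pairs $\nu\ne\nu'$ in $\mathbb D_I$ such that $\nu'$ is the projection of $\nu$ onto $M(H^T\nu')$. If there are none, the distance in question is zero. Otherwise put $u=\nu-\nu'$ and $Z=\{i\in I\setminus E:\nu_i'=0\}$. With $Q_Z=\{v:\operatorname{supp}v\subseteq I,\ v_Z\ge0\}$, the vector $u$ lies in the closed cone

$$C_Z=\{u\in Q_Z: u^Tv\le0\text{ for all }v\in Q_Z\text{ with }H^Tv=0\}.$$

Conversely, for any $Z\subseteq I\setminus E$ and $0\ne u\in C_Z$, the indicator vector $\nu'=\mathbf 1_{I\setminus Z}$ and $\nu=\nu'+\varepsilon u$ form such a pair for small $\varepsilon>0$. There are finitely many $Z$, so $\|H^Tu\|/\|u\|$ attains a minimum $\theta$ over the pairs. It is positive, since $H^Tu=0$ would put $\nu$ in $M(H^T\nu')$. Thus (b) holds on this cone with $\theta$ in place of $\sigma$.

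It remains to show $\theta\ge\sigma$. For a minimizing pair, the $C^1$ function

$$v\mapsto\|H^T(v-\nu')\|^2-\theta^2\,\mathrm{dist}^2(v,M(H^T\nu'))$$

is nonnegative on $\mathbb D_I$. It vanishes at $v=(\nu+\nu')/2$, whose projection is also $\nu'$, and its gradient there is $HH^Tu-\theta^2u$. The vector $u$ is supported on $J=E\cup\operatorname{supp}v$. The first-order conditions at $v$ are therefore (4) for $u/\|u\|$, so $\theta\ge\sigma$. ■

Along a solution, define for every $t$

$$a=\upsilon(\bar h-Hx),\quad\bar\lambda=\lambda+\upsilon r,\quad z=\lambda-\upsilon tr,\quad w=\bar\lambda-\mathcal P_{\mathbb D}(\bar\lambda-a),\quad q=a-w.$$

The second line of (3) says $\dot z=-w$. Also $a^Tr=0$ and $L(\cdot,\bar\lambda)=L(\cdot,z)=L(\cdot,\lambda)$. Since $(e^t\lambda)'\in\mathbb D$ a.e.,

$$\lambda_i(t)\ge e^{s-t}\lambda_i(s)\ge0\qquad(i\notin E,\ t\ge s\ge 0). \tag{10}$$

We have $w_i=a_i$ on $E$ and $w_i=\min\{a_i,\bar\lambda_i\}$ off $E$. So $q\ge0$, $q$ vanishes on $E$, and $q^Tw=q^T\bar\lambda\ge0$. The regularized gap

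$$\Phi=a^Tw-\tfrac12\|w\|^2=q^T\bar\lambda+\tfrac12\|w\|^2$$

therefore satisfies $\frac12\|w\|^2\le\Phi\le a^Tw\le2\Phi$. Call $t>0$ *regular* if it is a Lebesgue point of $\Phi$. Almost every $t$ is regular. As before, $\Delta(t)=f_{opt}-d(\lambda(t))$.

*Lemma 2:* For any convex $f:\mathbb R^n\to\mathbb R$ and any solution of (3), $\Delta$ is locally Lipschitz and $\upsilon\dot\Delta=-a^Tw$ a.e. For regular $t$ and all $0\le s<t$,

$$\Phi(t)\le\frac1{t-s}\int_s^t\Phi(\tau)\,d\tau\le\Phi(s). \tag{11}$$

*Proof:* For all $s,t\ge0$, the inequality $d(\lambda(t))\le L(x(s),\lambda(t))$ gives

$$\upsilon(\Delta(s)-\Delta(t))\le a(s)^T(z(s)-z(t)). \tag{12}$$

Exchanging $s$ and $t$ shows that $\Delta$ is locally Lipschitz. Dividing by $t-s$ and letting $t\to s$ from both sides gives the formula for $\dot\Delta$.

For $s<t$, (12) now reads $\int_s^ta^Tw\,d\tau\le a(s)^T\int_s^tw\,d\tau$. Insert $a(s)=q(s)+w(s)$ and use $w(s)^Tw(\tau)-\frac12\|w(\tau)\|^2\le\frac12\|w(s)\|^2$ to get

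$$\int_s^t\Phi\,d\tau\le q(s)^T\int_s^tw\,d\tau+\frac{t-s}2\|w(s)\|^2.$$

For $i\notin E$, (10) yields

$$\int_s^tw_i\,d\tau=\lambda_i(s)-\lambda_i(t)+\upsilon(t-s)r_i\le(t-s)\bar\lambda_i(s).$$

This proves the right inequality in (11) for all $s<t$.

Fix $t$ and denote the mean in (11) by $\bar\Phi(s)$. It is locally Lipschitz on $[0,t)$, and $\bar\Phi'(s)=(\bar\Phi(s)-\Phi(s))/(t-s)\le0$ a.e. For regular $t$ it tends to $\Phi(t)$ as $s\uparrow t$, which proves the left inequality. ■

*Proof of Theorem 1:*

*Step 1: The dual gap.* Fix $\lambda^\circ\in\Lambda^*$ and a time $t$. Put $y=H^T\bar\lambda=-\nabla f(x)$, $y^*=H^T\lambda^\circ$ and $\eta=\|y-y^*\|/\sigma$.

The quantity $d(v)+\bar h^Tv$ depends only on $H^Tv$. Hence $M(y^*)\subseteq\Lambda^*$, and the projection $\nu$ of $\bar\lambda$ onto $M(y)$ satisfies $\bar h^T(\bar\lambda-\nu)=d(\nu)-d(\bar\lambda)\le\Delta$. Lemma 1 then provides $\lambda^*\in M(y^*)$ such that $u=\bar\lambda-\lambda^*$ obeys

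$$\|u\|\le\eta+\Delta/\delta.$$

The gradient of $L(\cdot,\lambda^*)$ at $x$ is $y^*-y$. A gradient step with stepsize $1/l_f$ shows that $f_{opt}\le L(x,\lambda^*)-\sigma^2\eta^2/(2l_f)$. Therefore

$$a^Tu=\upsilon\big(L(x,\lambda^*)-d(\lambda)\big)\ge\upsilon\Delta+\beta\eta^2/4. \tag{13}$$

For $0<\kappa\le1$ and every $i$, we claim that $a_iw_i\ge\kappa a_iu_i-\kappa^2u_i^2/4$. If $w_i=a_i$, this follows by completing the square. Otherwise $i\notin E$ and $a_i>w_i=\bar\lambda_i\ge\max\{u_i,0\}$, so $a_iw_i\ge\kappa a_iu_i$.

Take $\kappa=\beta/(1+\varepsilon)$ with $\varepsilon>0$ and sum over $i$. Using (13) and $\|u\|^2\le(1+\varepsilon)(\eta^2+\Delta^2/(\varepsilon\delta^2))$, the terms in $\eta$ cancel and leave

$$a^Tw\ge\frac{1-\zeta^2/(4\varepsilon)}{1+\varepsilon}\,\beta\upsilon\Delta,\qquad\zeta:=\frac{\sqrt{\beta\Delta/\upsilon}}{\delta}.$$

Choose $\varepsilon=\zeta(1+\zeta)/2$, or let $\varepsilon\downarrow0$ if $\zeta=0$. The fraction becomes

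$$\frac{2+\zeta}{(1+\zeta)(2+\zeta+\zeta^2)}\ge\frac1{1+\zeta+\zeta^2}.$$

By Lemma 2,

$$\dot\Delta\le-\frac{\beta\Delta}{1+\zeta+\zeta^2}\qquad\text{a.e.} \tag{14}$$

While $\Delta>0$, this means $\frac d{dt}(\ln\Delta+2\zeta+\zeta^2)\le-\beta$. Once $\Delta$ vanishes, it stays zero. Since $\zeta(0)^2=\beta T_0$, integration gives (5).

*Step 2: The constraint violation.* For regular $t\ge1/\beta$, Lemma 2 and $\Phi\le a^Tw$ give

$$\Phi(t)\le\beta\int_{t-1/\beta}^ta^Tw\,d\tau\le\beta\upsilon\,\Delta(t-1/\beta). \tag{15}$$

By (5), the right side is at most $e\beta\upsilon\alpha e^{-\beta t}$. As in [1], [3], we have $w_i=a_i$ whenever $i\in E$ or $a_i<0$. So

$$\upsilon\|\mathcal P_{\mathbb D}(Hx-\bar h)\|\le\|w\|\le\sqrt{2\Phi}, \tag{16}$$

and (6) follows.

*Step 3: The multiplier.* At regular times $t<1/\beta$, (11) gives $\Phi(t)\le\Phi(0)$. Hence $\Phi(t)\le C_0e^{-\beta t}$ at all regular times, where $C_0=e\max\{\beta\upsilon\alpha,\Phi(0)\}$. Integrating $\|\dot z\|\le\sqrt{2C_0}\,e^{-\beta t/2}$ proves (7). If $r=0$, upper semicontinuity of $d$ and (5) give $\lambda_\infty\in\Lambda^*$.

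*Step 4: The cost.* From $d(\lambda)=L(x,z)$ we get $f(x)-f_{opt}=-\Delta+z^T(w+q)/\upsilon$. For $i\notin E$, either $r_i=0$ and $z_i=\bar\lambda_i$, or $\bar\lambda_i\ge\upsilon r_i>0$. As $z$ is bounded, $|z_i|\le C_1\bar\lambda_i$ in both cases, for some constant $C_1$. Thus

$$|f(x)-f_{opt}|\le\Delta+\big(\|z\|\sqrt{2\Phi}+C_1\Phi\big)/\upsilon, \tag{17}$$

which proves (8).

*Step 5: Strictly and strongly convex costs.* If $f$ is strictly convex, $x(t)$ is the unique minimizer and is locally bounded, so it is continuous. Then every $t>0$ is regular, and $t=0$ is covered by enlarging $\gamma$. If $f$ is $\mu_f$-strongly convex, then, as in [1], $\frac{\mu_f}2\|x-x^*\|^2\le L(x^*,\lambda)-d(\lambda)\le\Delta$. ■

**Appendix B:**

*Proof of Proposition 1:* We regularize and pass to the limit by the energy method for doubly nonlinear equations [21]. The convex function

$$\omega(x)=\max\{f(x)-f_{opt},\ \|\mathcal P_{\mathbb D}(Hx-\bar h)\|\}$$

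has the nonempty bounded sublevel set $\{\omega\le0\}=X^*$. So all its sublevel sets are compact [15, Corollary 8.7.1].

Let $x_0$ minimize $L(\cdot,\lambda(0))$, and put $f_k=f+\|\cdot-x_0\|^2/(2k)$ for $k\ge1$. For $f_k$, system (3) is a globally Lipschitz ODE in $\lambda$. We mark its quantities by $k$. Since $x_k(0)=x_0$, the value $\Phi_k(0)=\Phi_0$ does not depend on $k$, and Lemma 2 gives $\Phi_k\le\Phi_0$. The $w_k$ are thus uniformly bounded and the $\lambda_k$ are equi-Lipschitz. Moreover,

$$f(x_k)\le d_k(\lambda_k)+\bar\lambda_k^Ta_k/\upsilon\le L(x_0,\lambda_k)+(\bar\lambda_k^Tw_k+\Phi_0)/\upsilon.$$

Together with (16), this bounds $\omega(x_k)$, and hence $x_k$, uniformly on each $[0,T]$.

Along a subsequence, $\lambda_k\to\lambda$ locally uniformly, and $x_k\rightharpoonup x$, $w_k\rightharpoonup w$ in every $L^2(0,T)$. Define $a,\bar\lambda,z$ from the limits. Then $\dot z=-w$ and $\bar\lambda-w\in\mathbb D$ a.e. For every $s\in\mathbb R^n$,

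$$L(x_k,\lambda_k)\le d_k(\lambda_k)\le L(s,\lambda_k)+\|s-x_0\|^2/(2k). \tag{18}$$

Integrate over any bounded measurable set and use weak lower semicontinuity of convex integrals. Taking $s$ in a countable dense set shows that $x(t)$ minimizes $L(\cdot,\lambda(t))$ for a.e. $t$. On a null set, redefine $x(t)$ as a cluster point of nearby values. Then $x$ is locally bounded and is a minimizer for every $t$.

Inequality (12) holds for this pair, so $\int_0^Ta^Tw\,dt=\upsilon(d(\lambda(T))-d(\lambda(0)))$. We have $d_k(\lambda(0))=d(\lambda(0))$, and (18) gives $\limsup d_k(\lambda_k(T))\le d(\lambda(T))$. Hence

$$\limsup_k\int_0^Ta_k^Tw_k\,dt\le\int_0^Ta^Tw\,dt.$$

The vector $w_k$ maximizes $a_k^Tv-\frac12\|v\|^2$ over $v\in\bar\lambda_k-\mathbb D$. Compare it with $v=\bar\lambda_k-\mathcal P_{\mathbb D}(\bar\lambda-a)$, which tends uniformly on $[0,T]$ to $\hat w=\bar\lambda-\mathcal P_{\mathbb D}(\bar\lambda-a)$. By weak lower semicontinuity of the norm,

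$$\int_0^T\big(a^T\hat w-\tfrac12\|\hat w\|^2\big)dt\le\int_0^T\big(a^Tw-\tfrac12\|w\|^2\big)dt.$$

But $\hat w$ is the unique pointwise maximizer over $\bar\lambda-\mathbb D$, and this set contains $w$. So $w=\hat w$ a.e., which is the second line of (3). ■

**Appendix C:**

*Proof of Theorem 2:* Here $r=0$, $x=x_c-H^T\lambda/l_f$, and (3) has a unique solution from each initial point.

(a) Take $I,J,u$ satisfying (4) with $\theta=\sigma$, and take $\bar x\in\mathcal S$ with active set $I$. Put $x_c=\bar x+H^T\mathbf 1_J/l_f$, so that $(\bar x,\mathbf 1_J)$ is a KKT pair. With $b=\upsilon\sigma^2/l_f$, consider $\lambda(t)=\mathbf 1_J+\varepsilon e^{-bt}u$. Then

$$a(t)=\upsilon(h-H\bar x)+(\upsilon/l_f)\,\varepsilon e^{-bt}HH^Tu.$$

Take $\varepsilon>0$ small. For $i\in J$ we have $\lambda_i>0$ and $a_i=b\varepsilon e^{-bt}u_i\le\lambda_i$, so $w_i=a_i=-\dot\lambda_i$. For $i\notin J$ we have $\lambda_i=0$ and $a_i\ge0$, by (4) on $I\setminus J$ and by strict slack off $I$. So $w_i=0$ there. Thus $\lambda$ solves (3), and

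$$\Delta(t)=\frac{\|H^T(\lambda(t)-\mathbf 1_J)\|^2}{2l_f}=\frac{\sigma^2\varepsilon^2}{2l_f}e^{-2bt}.$$

(b) Let inequality $i$ be strict at $x_c\in\mathcal S$, and take $\lambda_i(0)=1$. Then $f_{opt}=0$, and (10) gives

$$\Delta(t)\ge-L(x_c,\lambda(t))\ge(h-Hx_c)_i\,e^{-t}.$$

(c) Choose $J$ with $\delta_J=\delta$, and let $x_J$ realize $r_J=r_J(h)$. Put $\lambda(0)=R\mathbf 1_J$ and $x_c=x_J+H^T\lambda(0)/l_f$, so that $x(0)=x_J$. For large $R$ we have $w(0)=-\upsilon r_J$ and $q(0)^T\lambda(0)=0$. Hence $\Phi(0)=\upsilon^2\delta^2/2$. By Lemma 2,

$$-\upsilon\dot\Delta=a^Tw\le2\Phi\le\upsilon^2\delta^2\qquad\text{a.e.},$$

so $\Delta(t)\ge\Delta_0-\upsilon\delta^2t=\Delta_0(1-t/T_0)$. Finally, $\lambda(0)+(R/\delta)r_J$ lies in $\mathbb D$, and by (2) its dual value is $d(\lambda(0))+R\delta$. Therefore $\Delta_0\ge R\delta$. ■

**Appendix D:**

*Proof of Corollary 1:* Fix $\lambda^\circ\in\Lambda^*$, and put $u=z-\lambda^\circ$ and $V=\frac12\|u\|^2+\upsilon\Delta$. Since $u_i\le\bar\lambda_i$ off $E$, we have $q^Tu\le q^T\bar\lambda\le a^Tw$. So, a.e.,

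$$\dot V=-w^Tu-a^Tw\le-a^Tu=-\upsilon\big(L(x,\lambda^\circ)-d(\lambda)\big)\le-\upsilon\Delta.$$

Thus $z$ is bounded, and the nonincreasing function $\Delta$ tends to zero. Inequalities (15)–(17) do not use smoothness, and they give $\omega(x(t))\to0$ along regular times. As $\omega$ has compact sublevel sets, $\mathrm{dist}(x(t),X^*)\to0$ along these times.

Every $x^*\in X^*$ minimizes $L(\cdot,\lambda^\circ)$, so $\nabla f(x^*)=-y^*$ in the notation of Step 1. At large regular times, therefore, $\|y-y^*\|/l_f\le\mathrm{dist}(x,X^*)$. The gradient step leading to (13) then stays in the neighborhood where $\nabla f$ is $l_f$-Lipschitz. Hence (14) holds for a.e. large $t$, which gives (5) for some $\alpha$. Steps 2–4 apply unchanged.

For the last claim, let $\hat x=\mathcal P_{\mathcal S}(x(t))$. Hoffman's bound [18] states that $\|x-\hat x\|\le C'\|\mathcal P_{\mathbb D}(Hx-\bar h)\|$ for a constant $C'$. Since $f$ is locally Lipschitz, both $\|x-\hat x\|$ and $f(\hat x)-f_{opt}$ are $O(e^{-\beta t/2})$. The growth condition at $\hat x$ completes the proof. ■

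*Proof of Corollary 2:* The bound $\beta\le1$ was used only to ensure $\kappa\le1$ in Step 1, and this is needed only for coordinates outside $E$. There are none when $m_2=0$. Also $\delta=\infty$, so $T_0=0$. ■
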